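# Asymmetric Quantization with Many Sources: How Small Can the Inner Product Bias Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantized Gaussian random projections let us estimate a cosine similarity by the inner product of two short codes. Li and Li (2019) bounded the bias of this estimator when the codes come from different Lloyd-Max (LM) quantizers. We ask how far the bias can be reduced in a network of $N$ sources whose quantizers are designed to differ. Each source uses one fixed scalar quantizer with at most $M=2^b$ interval cells, and distortion within a fixed factor $\kappa>1$ of the LM optimum. Bias is measured in the worst case over all similarities and all pairs of distinct sources, and $b$ is large.

If two sources share a quantizer, the bias is $\Omega(M^{-2})$. For $N\le cM$, we construct quantizers with bias $O(e^{-c\sqrt{M/N}})$. For $CM\le N\le M^A$ with $A$ fixed, the smallest possible bias is $\Theta(M^{-5/2})$. For $N\ge e^M$, it is $\Theta(M^{-2})$. Here $c$ and $C$ depend only on $\kappa$. The lower bounds allow a separate affine correction for each pair of sources. The constructions need no correction and use symmetric increasing quantizers.

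## 1 Introduction

Random projection followed by quantization is a standard way to compress data for similarity search. The best-known example keeps only the sign of each projection [4]. With more bits, a natural choice is the Lloyd-Max (LM) quantizer, whose inner product estimators were analyzed by Li and Slawski [10].

Li and Li [11] extended this analysis to asymmetric quantization, motivated by networks whose nodes encode data differently. For LM quantizers with $b_1$ and $b_2$ bits, they proposed a rescaled estimator and bounded its remaining bias by $O(2^{-b_1-b_2})$. This error does not decrease with the number of projections.

In [11], the difference between the quantizers is imposed by the application. Here we choose it, so that the errors of different sources are nearly uncorrelated. All pairs of sources must then be served at once, which leads to two regimes. Write $M=2^b$.

- **Regime 1: few sources.** When $N$ is well below $M$, each quantizer has enough freedom to cancel its interaction with all the others.
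- **Regime 2: many sources.** When $N$ is well above $M$, the errors of good quantizers crowd into a space of dimension $O(M)$, and some of them must be correlated.

**Our contributions.** Suppose $b$ is large and each source has one fixed $b$-bit scalar quantizer, with distortion at most $\kappa>1$ times the LM distortion.

- In Section 3, we show that $CM$ sources force a worst-case bias of $\Omega(M^{-5/2})$. The bound covers the debiased estimators of [11] and the large-sample limits of the normalized ones.
- In Sections 4 and 5, we construct quantizers for $N\le cM$ sources with bias $O(e^{-c\sqrt{M/N}})$. For $N\le M^{0.99}$, this is doubly exponentially small in $b$.
- In Section 6, an explicit construction matches the lower bound up to a constant factor for polynomially many sources. For all larger $N$, we determine the optimal bias within a factor $O(\sqrt b)$.

**Related work.** Ang, Kim and Pilanci [3] optimize scalar quantizers for the mean squared error of a product. They give a bias bound of $O(M_1^{-2}+M_2^{-2})$ for two companding quantizers. We know of no published bound for fixed $b$-bit quantizers that is $o(4^{-b})$ uniformly in the similarity, and of no analysis of the dependence on $N$.

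Random dither [8] removes bias on average over the dither, and Feng et al. [5] achieve this with asymptotically optimal distortion. Our question concerns quantizers that stay fixed. Using different encoders is also known to help in joint reconstruction [6] and binary hashing [13]. We credit the classical tools in our proofs where they are used.

## 2 Preliminaries

**Random projections.** Two unit vectors with inner product $\rho$, projected on $k$ common standard Gaussian directions, give i.i.d. pairs $(x_l,y_l)$. Each is distributed as a standard bivariate normal pair $(x,y)$ with correlation $\rho$. We write $\phi_\rho$ for its density and $\phi$ for the standard normal density. The inner product and norm of $L^2(\phi)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$.

**Quantizers.** An *$M$-level quantizer* is a real function that is constant on each of at most $M$ intervals partitioning $\mathbb R$. It is *increasing* if its levels increase, and *symmetric* if it is odd almost everywhere. Its distortion is $\|Q-x\|^2$. For $M=2^b$, the LM quantizer attains the minimum distortion $D_b$. The Panter-Dite formula [7, Theorem 6.2] states that
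$$M^2D_b\to \sqrt3\pi/2\qquad(b\to\infty).\tag{1}$$

**Estimates across sources.** Source $i$ applies $Q_i$ to every projected value. For data from sources $i\ne j$, the estimator and its mean are
$$\hat\rho_{ij}=\frac1k\sum_{l=1}^kQ_i(x_l)Q_j(y_l),\qquad K_{ij}(\rho)=\mathbb E\big(Q_i(x)Q_j(y)\big).$$
If both sources use the $b$-bit LM quantizer, then $|K_{ij}(\rho)-\rho|\le 2D_b$; see [10] and [11, Theorem 5].

As in [11], we use the expansion
$$\mathbb E\big(f_1(x)f_2(y)\big)=\sum_{l\ge0}\hat f_1(l)\hat f_2(l)\rho^l,\tag{2}$$
where $\hat f(l)$ are the coefficients of $f$ in the orthonormal Hermite basis.

**Definition 1.** *The optimal bias for $N\ge2$ sources is*
$$\beta_\kappa(M,N)=\inf_{Q_1,\dots,Q_N}\ \max_{i\ne j}\ \sup_{|\rho|\le1}|K_{ij}(\rho)-\rho|,$$
*where the infimum is over $M$-level quantizers with distortion at most $\kappa D_b$.*

Throughout, $\kappa>1$ is fixed. Positive constants $c,C$ depend only on $\kappa$ and may change from line to line. "Large $b$" means $b\ge b_0(\kappa)$. The following theorem collects our results.

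**Theorem 1.** *(Optimal bias) Let $b$ be large and $M=2^b$.*

1. *If $2\le N\le cM$, then $\beta_\kappa(M,N)\le Ce^{-c\sqrt{M/N}}$.*
2. *If $A\ge1$ and $CM\le N\le M^A$, then*
$$cM^{-5/2}\le\beta_\kappa(M,N)\le CA\,M^{-5/2}.$$
3. *If $CM\le N\le e^M$, then*
$$cM^{-5/2}\sqrt{\frac{\log N}{\log(eM/\log N)}}\le\beta_\kappa(M,N)\le CM^{-5/2}\sqrt{\log N}.$$
4. *If $N\ge e^M$, then $cM^{-2}\le\beta_\kappa(M,N)\le CM^{-2}$.*

*All upper bounds are achieved by symmetric increasing quantizers.*

**Remark.** Take $N=\lceil M^\alpha\rceil$. For $0<\alpha<1$, the optimal bias decays faster than every power of $M$. For every fixed $\alpha>1$, it has order exactly $M^{-5/2}$.

## 3 Lower Bounds on the Bias

The lower bound does not require symmetric or increasing quantizers, and it uses only three values of $\rho$.

**Theorem 2.** *(Lower bound) There are absolute constants $c_0,C_0>0$ with the following property. Let $Q_1,\dots,Q_N$ be $M$-level quantizers with distortion at most $D\le1/4$. Suppose that for each $i\ne j$ there are real numbers $a_{ij},a'_{ij}$ with*
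$$|a_{ij}K_{ij}(\rho)+a'_{ij}-\rho|\le\varepsilon\qquad\text{for }\rho\in\{0,\tfrac12,1\}.\tag{3}$$

*(a) If two sources have the same quantizer, then $\varepsilon\ge c_0M^{-2}$.*

*(b) If $N\ge(C_0DM^3/t)^t$ for an integer $1\le t\le M$, then $\varepsilon\ge c_0\sqrt t\,M^{-5/2}$.*

The proof finds a single subspace of dimension $2M$ in which the nonlinear part of every such quantizer has squared norm $\Omega(M^{-2})$. It then adapts Welch's bound [17] and Alon's use of entrywise matrix powers [2].

**Remark.** The debiased estimators of [11] are constant multiples of $\hat\rho_{ij}$ or of its normalized version. The latter converges to $K_{ij}(\rho)/(\|Q_i\|\|Q_j\|)$ as $k\to\infty$. So (3) covers the limits of all these estimators. Also, for $N\ge C_0M^3/4$, the bound $c_0M^{-5/2}$ needs only that the distortions are at most $1/4$.

## 4 Quantizers Built from Local Phases

All our constructions divide the line into blocks and place a shifted staircase in each block. We call the shift a *phase*. The first lemma describes one block, recording a jump as an atom of a measure. It is a form of dither [8], adjusted so that adjacent blocks can have unrelated phases.

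Fix $\eta\in(0,1/3)$ such that
$$(1+\eta)(1-\eta)^{-2}(1-3\eta)^{-2}<\kappa.\tag{4}$$

**Lemma 1.** *(One block) There are an integer $n_0$ and probability measures $\mu_\theta$ on $[0,1]$, indexed by $\theta\in[0,1]$, such that:*

*(a) $\mu_\theta$ is a sum of $n_0$ atoms. Their masses and locations are affine in $\theta$, and the locations have nonzero slopes.*

*(b) $\mu_\theta$ is symmetric about $1/2$, and $\int_0^1\mu_\theta\,d\theta$ is Lebesgue measure.*

*(c) The function $\psi_\theta(\alpha)=\mu_\theta([0,\alpha])-\alpha$ satisfies $\int_0^1\psi_\theta^2\le(1+\eta)/(12n_0^2)$.*

Let $\nu_\theta$ be $\mu_\theta$ minus Lebesgue measure on $[0,1]$. By (b), $\nu_\theta$ annihilates affine functions and has mean zero in $\theta$.

**Blocks.** For large $b$, the prime number theorem gives a prime $p$ with
$$(1-3\eta)M\le n_0p\le(1-2\eta)M.$$
Define the density
$$\lambda(x)=(1-\eta)\frac{e^{-x^2/6}}{\sqrt{6\pi}}+\frac{\eta}{\pi(1+x^2)},$$
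and let $g:(-\frac12,\frac12)\to\mathbb R$ be the inverse of $x\mapsto\int_0^x\lambda$. Put $T=p^{1/3}$, and let $m_0$ be the largest integer with $g(m_0/p)\le T$. The blocks are
$$I_m=\Big[g\big(\tfrac{m-1/2}{p}\big),\,g\big(\tfrac{m+1/2}{p}\big)\Big],\qquad |m|\le m_0.$$
They tile an interval $[-T',T']$. With $h_m=|I_m|$, define
$$e_{m,\theta}(x)=h_m\,\psi_\theta\big((x-\min I_m)/h_m\big)\quad\text{on }I_m,$$
and set $e_{m,\theta}=0$ elsewhere.

**Definition 2.** *(Design) Choose finitely supported probability measures $\pi_0,\dots,\pi_{m_0}$ on $[0,1]$. The corresponding design is*
$$e=\sum_{|m|\le m_0}\int e_{m,\theta}\,d\pi_{|m|}(\theta).$$
*Its excess is $\sum_{m\ge0}(|\operatorname{supp}\pi_m|-1)$. It is admissible if the excess is at most $\eta M/(2n_0)$. Its quantizer is*
$$Q_e(x)=\frac{\max(-T',\min(x,T'))+e(x)}{1+\langle x,e\rangle}.$$

**Lemma 2.** *(Properties of designs) Let $b$ be large, let $e_1,e_2$ be admissible designs, and put $R(\rho)=\mathbb E(e_1(x)e_2(y))$.*

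*(a) $Q_{e_i}$ is a symmetric increasing $M$-level quantizer with distortion at most $\kappa D_b$. Moreover,*
$$\|e_{m,\theta}\|^2\le Cp^{-3},\qquad\|e_i\|^2\le Cp^{-2},\qquad|\langle x,e_i\rangle|\le Cp^{-2}.$$

*(b) $R$ is odd and extends analytically to the unit disc, where $|R|\le1$. On $[0,1]$, it satisfies $|R(\rho)-R(\rho')|\le C|\rho-\rho'|^{1/2}$.*

*(c) For $|\rho|\le1$,*
$$\big|\mathbb E\big(Q_{e_1}(x)Q_{e_2}(y)\big)-\rho\big|\le2\sup_{[0,1]}|R|+2|\langle x,e_1\rangle\langle x,e_2\rangle|+Ce^{-cT^2}.$$

It remains to choose designs $e_1,\dots,e_N$ for which all the functions $R_{ij}(\rho)=\mathbb E(e_i(x)e_j(y))$, $i\ne j$, are small.

## 5 Regime 1: Few Sources

**Theorem 3.** *(Cancellation) For large $b$ and $2\le N\le cM$, there are admissible designs whose quantizers satisfy*
$$\max_{i\ne j}\sup_{|\rho|\le1}|K_{ij}(\rho)-\rho|\le Ce^{-c\sqrt{M/N}}.$$

We add the sources one at a time. Each new design is made exactly uncorrelated with every earlier one at about $M/N$ values of $\rho$. By the Shapley-Folkman argument [15], each constraint costs only a bounded number of levels. We cluster the chosen values geometrically near $1$, as in Newman's rational approximation of $|x|$ [12], and analyticity controls the values in between.

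**Remark.** Only an upper bound on $N$ is needed in advance. A new source can join without changing the quantizers or stored codes of the others.

## 6 Regime 2: Many Sources

With many sources, we use one phase per block and take the phases from polynomials. Polynomial phases are a classical source of sequences with low correlation; see, e.g., [1]. Here the correlation is weighted by a Gaussian kernel, which couples different blocks and becomes singular as $\rho\to1$.

Let $d\ge2$ be an integer with $2d<p$. Over $\mathbb F_p$, there are $p^{d-1}$ monic even polynomials of degree $2d$ with zero constant term. Give each source a different one, $f_i$, and set
$$\theta_{i,m}=2\operatorname{dist}\big(f_i(m)/p,\ \mathbb Z\big),\qquad e_i=\sum_{|m|\le m_0}e_{m,\theta_{i,m}}.\tag{5}$$
Since $f_i$ is even, $e_i$ is a design of excess zero.

**Theorem 4.** *(Polynomial phases) For large $b$, the $p^{d-1}$ quantizers defined by (5) satisfy*
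$$\max_{i\ne j}\sup_{|\rho|\le1}|K_{ij}(\rho)-\rho|\le Cd\,M^{-5/2}.$$

Random phases lose a logarithmic factor in our bound, but give a better estimate for very large $N$.

**Theorem 5.** *(Random phases) For large $b$ and every $N\ge2$, there are $N$ designs of excess zero whose quantizers satisfy*
$$\max_{i\ne j}\sup_{|\rho|\le1}|K_{ij}(\rho)-\rho|\le CM^{-5/2}\sqrt{\log(MN)}.$$

We can now assemble the main result.

*Proof of Theorem 1.* By Lemma 2(a), the constructed quantizers are allowed in Definition 1. Part 1 is Theorem 3. Giving every source the LM quantizer shows that $\beta_\kappa\le CM^{-2}$ for all $N$.

For the upper bound in part 2, take $d=\lceil2A\rceil+1$. Then $p^{d-1}\ge M^A$, because $p^2\ge M$. If $2d<p$, apply Theorem 4. Otherwise $A\ge cM$, and the LM bound suffices. The upper bound in part 3 follows from Theorem 5.

For the lower bounds, apply Theorem 2 with $D=\kappa D_b$. By (1), its condition on $N$ holds whenever
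$$t\log(C_1M/t)\le\log N,\tag{6}$$
for a constant $C_1=C_1(\kappa)\ge e$. Taking $t=1$ proves part 2.

For part 3, put $w=\log(eM/\log N)\ge1$ and $t_*=c_1(\log N)/w$. For a small enough constant $c_1\in(0,1)$,
$$t_*\log(C_1M/t_*)\le c_1\big(\log(C_1/c_1)+2\big)\log N\le\log N.$$
The left side of (6) increases on $(0,M]$, so we may take $t=\max(1,\lfloor t_*\rfloor)\ge t_*/2$. Part 4 follows from part 3 at $N=\lfloor e^M\rfloor$, since $\beta_\kappa$ is nondecreasing in $N$. $\square$

## 7 Conclusion

At high resolution and nearly LM distortion, deliberately different quantizers make the inner product estimator almost exactly unbiased across $o(2^b/b^2)$ sources. From $C2^b$ sources up to any fixed power of $2^b$, the best worst-case bias has order $2^{-5b/2}$.

We have not determined the optimal bias below $CM$ sources. In particular, we do not claim that the exponent $\sqrt{M/N}$ is optimal, and we locate the transition in $N$ only within a factor $O(b^2)$. The constants are not optimized, and we make no claim of practical gains at small $b$. The lower bounds concern fixed scalar quantizers with affine corrections. They do not cover fresh dither for each projection, or nonlinear inversion of $K_{ij}$.

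---

# Supplemental Materials

## A Proofs of Section 3: Lower Bounds

We need a version of Welch's bound for a matrix that dominates one of low rank.

**Lemma A1.** *Let $G\succeq G_0\succeq0$ be $N\times N$ matrices. Suppose $\operatorname{rank}G_0\le r$, $(G_0)_{ii}\ge a>0$, $G_{ii}\le D$, and $|G_{ij}|\le\delta$ for $i\ne j$. Then*
$$\delta\ge \frac a{\sqrt r}-\frac{D\sqrt r}{N}.$$

*Proof.* The rank bound gives $Na\le\operatorname{tr}G_0\le\sqrt r\|G_0\|_F$. Also,
$$\|G_0\|_F^2\le\operatorname{tr}(GG_0)\le D\operatorname{tr}G_0+\delta N\|G_0\|_F\le(D\sqrt r+\delta N)\|G_0\|_F.$$
Hence $Na/\sqrt r\le D\sqrt r+\delta N$. $\square$

### A.1 Proof of Theorem 2

We may assume $\varepsilon\le1/4$. Let $r_i$ be the component of $Q_i$ orthogonal to $1$ and $x$. Then $\|r_i\|^2\le D$, $\|Q_i\|\le3/2$, and $\langle Q_i,x\rangle\ge1/2$. For all $i,j$, including $i=j$, define
$$G_{ij}=K_{ij}(1)-2K_{ij}(\tfrac12)+K_{ij}(0)=\sum_{l\ge2}(1-2^{1-l})\hat Q_i(l)\hat Q_j(l),$$
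where the second equality is (2). The weights lie in $[\frac12,1]$. Thus $G_{ii}\le D$ and $G\succeq\frac12(\langle r_i,r_j\rangle)_{ij}$.

**Off-diagonal entries.** For $i\ne j$, (3) gives
$$|a_{ij}G_{ij}|\le4\varepsilon,\qquad|a_{ij}|\,|K_{ij}(1)-K_{ij}(0)|\ge\tfrac12.$$
The difference $K_{ij}(1)-K_{ij}(0)$ is the covariance of $Q_i(x)$ and $Q_j(x)$, so its absolute value is at most $9/4$. Therefore $|a_{ij}|\ge2/9$ and $|G_{ij}|\le18\varepsilon$.

**A common subspace.** Split $[-1,1]$ into $2M$ intervals $W$ of length $1/M$. Put
$$v_W=\big(x-\mathbb E(x\mid x\in W)\big)\mathbf 1_W.$$
These functions are mutually orthogonal, and
$$\langle1,v_W\rangle=0,\qquad\langle x,v_W\rangle=\|v_W\|^2\ge\frac{\phi(1)}{12M^3}.$$
Let $\Pi$ be the orthogonal projection onto their span.

Since $Q_i$ has at most $M-1$ borders, it is almost everywhere constant on at least $M$ of the intervals. For each of these, $\langle r_i,v_W\rangle=-\langle Q_i,x\rangle\|v_W\|^2$. Consequently,
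$$\|\Pi r_i\|^2\ge\frac{\phi(1)}{48M^2}\ge\frac1{200M^2}.$$
The matrix $G_0=\frac12(\langle\Pi r_i,\Pi r_j\rangle)_{ij}$ therefore has rank at most $2M$ and diagonal entries at least $a=1/(400M^2)$. It satisfies $G\succeq G_0\succeq0$.

**The two bounds.** If $Q_i=Q_j$ with $i\ne j$, then $18\varepsilon\ge G_{ij}=G_{ii}\ge a$. This proves (a).

For (b), take entrywise $t$-th powers. The Schur product theorem gives $G^{\circ t}\succeq G_0^{\circ t}\succeq0$. The latter is a Gram matrix of symmetric tensors, so its rank is at most
$$\binom{2M+t-1}{t}\le r:=(3eM/t)^t.$$
With $C_0=2400e$, the hypothesis implies $N\ge2r(D/a)^t$. Lemma A1 then gives $(18\varepsilon)^t\ge a^t/(2\sqrt r)$. Hence $18\varepsilon\ge\frac a2\sqrt{t/(3eM)}$. $\square$

## B Proofs of Section 4: Local Phases

### B.1 Proof of Lemma 1

For an integer $L\ge3$, consider the measure on $[0,L]$ given by
$$\frac{1+2\theta}{4}(\delta_\theta+\delta_{1-\theta})+\sum_{n=1}^{L-2}\delta_{n+\theta}+\frac{3-2\theta}{4}(\delta_{L-1+\theta}+\delta_{L-\theta}).$$
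It has mass $L$. Its average over $\theta$ has density $1$ on every unit interval. For example, the density at $v\in[0,1]$ is $\frac{1+2v}4+\frac{1+2(1-v)}4=1$.

Consider its distribution function minus the identity. At $n+v$, with $1\le n\le L-2$, this equals $\theta-\frac12-v+\mathbf 1\{v\ge\theta\}$ for $0<v<1$. Its square integrates over $v$ to $1/12$. On the two end intervals, the difference is at most $3/2$ in absolute value. The total squared error is therefore at most $(L+52)/12$.

Add the mirror image of the measure on $[L,2L]$, and divide all locations and masses by $2L$. The result is $\mu_\theta$, with $n_0=2(L+2)$. Properties (a) and (b) hold, and
$$\int_0^1\psi_\theta^2\le\frac{(1+52/L)(1+2/L)^2}{12n_0^2}.$$
Taking $L$ large gives (c). $\square$

### B.2 Proof of Lemma 2

**Geometry of the blocks.** We have $c/(1+x^2)\le\lambda(x)\le C$ and $|\lambda'(x)|\le C/(1+x^2)$. Since $g'=1/\lambda(g)$,
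$$c\le g'\le C(1+g^2),\qquad|g''|\le C(1+g^2)g'.$$
Let $J=\{u:|g(u)|\le T\}$. Every unit interval in $[-T-1,T+1]$ has $\lambda$-mass at least $cp^{-2/3}>1/p$. So for $u\in J$, the points $g(u\pm\frac1{2p})$ exist and lie within $1$ of $g(u)$. It also follows that $|T'-T|\le1$ and $2m_0+1<p$.

On $J$, the length $h(u)=g(u+\frac1{2p})-g(u-\frac1{2p})$ satisfies
$$\frac cp\le h(u)\le\frac{C(1+g(u)^2)}p,\qquad|h'(u)|\le C(1+g(u)^2)h(u).\tag{7}$$

**Part (a).** Let $e$ be admissible. By the symmetry of $\mu_\theta$, it is odd almost everywhere. The numerator of $Q_e$ is a nondecreasing staircase. Its number of jumps is at most
$$n_0(p+2\cdot\text{excess})\le(1-\eta)M\le M-1.$$

Lemma 1(c) and (7) give
$$\|e_{m,\theta}\|^2\le\frac{1+\eta}{12n_0^2}\,h_m^3\sup_{I_m}\phi\le Cp^{-3}.$$
By convexity, the same bounds hold for mixtures of phases. We have $h_m=1/(p\lambda(\xi_m))$ for some $\xi_m\in I_m$. Dominated convergence of the Riemann sums gives
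$$p^2\sum_mh_m^3\sup_{I_m}\phi\longrightarrow\int\frac{\phi}{\lambda^2}\le\frac{6\sqrt3\pi}{(1-\eta)^2}.$$
The blocks have disjoint interiors, so (1) yields, uniformly over designs,
$$\|e\|^2\le(1+o(1))\frac{1+\eta}{(1-\eta)^2(1-3\eta)^2}\,D_b.$$

The distributional derivative $de_{m,\theta}$ is $h_m$ times the affine image of $\nu_\theta$ on $I_m$. It annihilates affine functions and has total variation at most $2h_m$. Integration by parts and Taylor's theorem give
$$|\langle x,e\rangle|=\Big|\int\phi\,de\Big|\le C\sum_mh_m^3\sup_{I_m}|\phi''|\le Cp^{-2}.$$
Clipping $x$ at $\pm T'$ changes it by at most $Ce^{-cT^2}$ in norm. Hence $\|Q_e-x\|\le\|e\|+Cp^{-2}$, and (4) gives the distortion bound.

**Part (b).** Expansion (2) shows that $R$ is odd, analytic in the disc, and continuous on its closure. It is bounded there by $\|e_1\|\|e_2\|\le1$. Plackett's identity $\partial_\rho\phi_\rho=\partial_x\partial_y\phi_\rho$ [14] gives, for $0\le\rho<1$,
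$$R'(\rho)=\iint\phi_\rho(x,y)\,de_1(x)\,de_2(y).\tag{8}$$
This formula holds for any two compactly supported functions of bounded variation.

We have $\phi_\rho(x,y)\le(1-\rho)^{-1/2}e^{-(x^2+y^2)/4}$ and $\int e^{-x^2/4}|de_i|\le C$. Thus $|R'(\rho)|\le C(1-\rho)^{-1/2}$. Integrating proves the Hölder bound.

**Part (c).** Put $\epsilon_i=\langle x,e_i\rangle$. Then
$$\mathbb E\big((x+e_1(x))(y+e_2(y))\big)=(1+\epsilon_1)(1+\epsilon_2)\rho+R(\rho)-\epsilon_1\epsilon_2\rho.$$
Divide by $(1+\epsilon_1)(1+\epsilon_2)\ge1/2$. By Cauchy-Schwarz, clipping adds at most $Ce^{-cT^2}$. $\square$

## C Proofs of Section 5: Few Sources

### C.1 Proof of Theorem 3

Let $n=\lfloor\eta M/(2n_0N)\rfloor$. For a small enough constant in the hypothesis, $n\ge1$, and hence $n\ge cM/N$. Put $\rho_l=\tanh(l/\sqrt n)$ for $0\le l\le n$.

**Choosing the designs.** Given $e_1,\dots,e_{i-1}$, we seek a design $e_i$ with
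$$\langle x,e_i\rangle=0,\qquad R_{ij}(\rho_l)=0\quad(j<i,\ 1\le l\le n).\tag{9}$$
Write these conditions as $\Lambda e_i=0$. Here $\Lambda:L^2(\phi)\to\mathbb R^q$ is continuous and linear, and $q\le Nn$.

Set $v_0(\theta)=\Lambda e_{0,\theta}$, and $v_m(\theta)=\Lambda(e_{m,\theta}+e_{-m,\theta})$ for $m\ge1$. Each $v_m$ is continuous and has mean zero by Lemma 1(b). So $0$ lies in the convex hull of its compact range, and some design satisfies (9).

Choose such a design with the smallest excess. With the supports fixed, its weights satisfy $m_0+1$ normalization equations and $q$ further linear equations. Suppose the excess were larger than $q$. There would then be more weights than equations. We could move along a nonzero solution of the homogeneous system until a weight vanished, which would reduce the excess.

Thus the excess is at most $q\le Nn\le\eta M/(2n_0)$, and $e_i$ is admissible.

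**Bounding the correlations.** Fix $i\ne j$. The function $R_{ij}=R_{ji}$ vanishes at $\rho_0,\dots,\rho_n$ and is bounded by $1$ in the disc. Divide it by the Blaschke product with these zeros and apply the maximum principle. For real $v$, this gives
$$|R_{ij}(\tanh v)|\le\prod_{l=0}^n\left|\frac{\tanh v-\rho_l}{1-\rho_l\tanh v}\right|=\prod_{l=0}^n\tanh\Big|v-\frac l{\sqrt n}\Big|.$$
If $0\le v\le\sqrt n$, at least $\lfloor\sqrt n\rfloor$ of the factors are at most $\tanh1$. The product is then at most $Ce^{-c\sqrt n}$.

For $\rho_n\le\rho\le1$, Lemma 2(b) gives
$$|R_{ij}(\rho)|\le C\sqrt{1-\rho_n}\le Ce^{-\sqrt n}.$$
Now apply Lemma 2(c). Its middle term vanishes by (9), and $T^2=p^{2/3}\ge c\sqrt n$. $\square$

## D Proofs of Section 6: Many Sources

We use Weil's bound [16]: if $f\in\mathbb F_p[m]$ and $1\le\deg f<p$, then
$$\Big|\sum_{m\in\mathbb F_p}e^{2\pi\mathrm i f(m)/p}\Big|\le(\deg f-1)\sqrt p.$$
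The next lemma turns this into an estimate for sums over the phases (5). The tent map in (5) removes boundary discontinuities, as it does for lattice quadrature [9].

**Lemma D1.** *Let $F(u,\theta,\theta')$ be smooth on $(-\frac12,\frac12)\times[0,1]^2$ and compactly supported in $u$. Assume that $\int_0^1F\,d\theta$ and $\int_0^1F\,d\theta'$ vanish identically. For $0<\zeta\le1$, put*
$$\|F\|_\zeta=\sum_{a,r,r'\in\{0,1\}}\zeta^{r+r'}\big\|\partial_u^a\partial_\theta^r\partial_{\theta'}^{r'}F\big\|_{L^2(du\,d\theta\,d\theta')}.$$
*Then, for $i\ne j$ and every integer $s$ with $|s|<p$,*
$$\Big|\sum_{|m|<p/2}F(m/p,\theta_{i,m},\theta_{j,m+s})\Big|\le Cd\sqrt p\,\zeta^{-1}\|F\|_\zeta.$$

*Proof.* Substitute $\theta=2\operatorname{dist}(v,\mathbb Z)$ and $\theta'=2\operatorname{dist}(v',\mathbb Z)$. This gives a continuous function of $(u,v,v')$ on the three-dimensional torus. Denote its Fourier coefficients by $\hat F(l)$, where $l=(l_0,l_1,l_2)\in\mathbb Z^3$.

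The tent map preserves Lebesgue measure and has slopes $\pm2$. Hence $\hat F(l)=0$ when $l_1l_2=0$, and Parseval's identity gives
$$\sum_lW(l)|\hat F(l)|^2\le C\|F\|_\zeta^2,\qquad W(l)=(1+l_0^2)(1+\zeta^2l_1^2)(1+\zeta^2l_2^2).$$
In particular, the Fourier series converges absolutely. The sum to be bounded equals $\sum_l\hat F(l)S(l)$, where
$$S(l)=\sum_{m\in\mathbb F_p}\exp\Big(\frac{2\pi\mathrm i}p\big(l_0m+l_1f_i(m)+l_2f_j(m+s)\big)\Big).$$

Suppose $p$ does not divide both $l_1$ and $l_2$. There are three cases for the polynomial in the exponent.

- If $l_1+l_2\not\equiv0$, it has degree $2d$.
- If $l_1+l_2\equiv0$ and $s\ne0$, its coefficient of $m^{2d-1}$ is $2dsl_2\not\equiv0$.
- If $l_1+l_2\equiv0$ and $s=0$, it has degree at least $2$, since $f_i-f_j$ is nonzero, even, and has no constant term.

In each case, Weil's bound gives $|S(l)|\le2d\sqrt p$. When $p$ divides both $l_1$ and $l_2$, we use $|S(l)|\le p$.

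Since $\sum_{n\ne0}(1+a^2n^2)^{-1}\le\pi/a$ for every $a>0$,
$$\sum_{l_1l_2\ne0}\frac{|S(l)|^2}{W(l)}\le C\Big(\frac{d^2p}{\zeta^2}+\frac{p^2}{(p\zeta)^2}\Big)\le\frac{Cd^2p}{\zeta^2}.$$
Cauchy-Schwarz completes the proof. $\square$

### D.1 Proof of Theorem 4

Fix $i\ne j$. By Lemma 2, it suffices to show that $\sup_{[0,1]}|R_{ij}|\le Cd\,p^{-5/2}$.

**Step 1: a sum over pairs of blocks.** Fix a smooth even function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and has compact support in $(-1,1)$. In both $e_i$ and $e_j$, multiply block $m$ by $\chi(g(m/p)/T)$. Call the resulting correlation function $\tilde R$.

The two functions remain odd, and each changes by at most $Ce^{-cT^2}$ in norm. Thus $\tilde R(0)=0$ and $|\tilde R-R_{ij}|\le Ce^{-cT^2}$. By (2), $\tilde R$ is continuous on $[0,1]$.

Fix $0\le\rho<1$. For $u\in J$ and $\alpha\in[0,1]$, put
$$\omega(u)=\chi(g(u)/T)\,h(u),\qquad X(u,\alpha)=g\big(u-\tfrac1{2p}\big)+\alpha h(u).$$
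For each integer $s$, define
$$H_s(u,\alpha,\alpha')=\omega(u)\,\omega(u+s/p)\,\phi_\rho\big(X(u,\alpha),X(u+s/p,\alpha')\big)$$
when both $u$ and $u+s/p$ lie in $J$, and $H_s=0$ otherwise. Finally, let
$$F_s(u,\theta,\theta')=\iint H_s(u,\alpha,\alpha')\,d\nu_\theta(\alpha)\,d\nu_{\theta'}(\alpha').$$
By Lemma 1, $F_s$ satisfies the hypotheses of Lemma D1. Formula (8) becomes
$$\tilde R'(\rho)=\sum_{|s|<p}\ \sum_{|m|<p/2}F_s(m/p,\theta_{i,m},\theta_{j,m+s}).\tag{10}$$

**Step 2: derivatives of the kernel.** Put $\tau=\sqrt{1-\rho}$ and $z=p\tau$. We claim that, for $0\le a\le1$ and $0\le r,r'\le2$,
$$\big|\partial_u^a\partial_\alpha^r\partial_{\alpha'}^{r'}H_s\big|\le Cp^{-1}z^{-1-r-r'}\exp\Big(-c\,\frac{(s+\alpha'-\alpha)^2}{z^2}\Big).\tag{11}$$

Write $x=X(u,\alpha)$, $y=X(u+s/p,\alpha')$, $v=x+y$, and $w=(y-x)/\tau$. Then
$$\phi_\rho(x,y)=\frac{\Psi(v,w)}\tau,\qquad\Psi(v,w)=\frac1{2\pi\sqrt{1+\rho}}\exp\Big(-\frac{v^2}{4(1+\rho)}-\frac{w^2}4\Big).$$
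All derivatives of $\Psi$ of order at most five are bounded by $Ce^{-(v^2+w^2)/10}$, uniformly in $\rho$.

Let $P$ denote a factor of the form $C(1+|v|+|w|)^C$. Since $\tau\le1$, such a factor bounds any fixed polynomial in $x,y$. The estimates of Section B.2 give the following facts.

- The two factors $\omega$, and their $u$-derivatives, are at most $P/p$ in absolute value.
- Both $v$ and $w$ are affine in $(\alpha,\alpha')$. Their slopes, and the $u$-derivatives of these slopes, are at most $P/z$ in absolute value. Also, $|\partial_uv|\le P$.
- The difference $y-x$ is a linear combination of the lengths $h(u+n/p)$, with $n$ between $0$ and $s$. The coefficients do not depend on $u$, have a common sign, and sum to $s+\alpha'-\alpha$. By (7), $|\partial_uw|\le P|w|$ and $|w|\ge c|s+\alpha'-\alpha|/z$.

The product and chain rules now bound the left side of (11) by
$$P\,p^{-2}\tau^{-1}z^{-r-r'}e^{-(v^2+w^2)/10}.$$
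Absorbing $P$ into the exponential and using the lower bound on $|w|$ proves (11).

**Step 3: the range $z\ge1$.** For $f\in C^2[0,1]$,
$$\Big|\int f\,d\nu_\theta\Big|+\Big|\partial_\theta\int f\,d\nu_\theta\Big|\le C\sup|f''|.$$
To see this, subtract the tangent line of $f$ at $0$, which every $\nu_\theta$ annihilates. The remainder and its derivative are bounded by $\sup|f''|$, so Lemma 1(a) gives the inequality.

Apply it in both variables, and use (11) with $r=r'=2$. This gives
$$\|F_s\|_{\zeta=1}\le Cp^{-1}z^{-5}e^{-cs^2/z^2}.$$
Since $\sum_se^{-cs^2/z^2}\le Cz$, Lemma D1 and (10) yield
$$|\tilde R'(\rho)|\le Cd\,p^{-1/2}z^{-4}.\tag{12}$$

**Step 4: the range $z<1$.** Define $F_s^*$ like $F_s$, with $\mu$ in place of $\nu$. By Lemma 1(b), $F_s$ is obtained from $F_s^*$ by subtracting the mean in $\theta$ and then the mean in $\theta'$. Neither operation increases $\|\cdot\|_\zeta$.

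By Lemma 1(a), $F_s^*$ is a sum of $n_0^2$ terms. Each is $H_s(u,\alpha(\theta),\alpha'(\theta'))$ times two affine weights, where $\alpha(\cdot)$ and $\alpha'(\cdot)$ are affine with fixed nonzero slopes. By (11), each derivative in $\theta$ or $\theta'$ costs at most a factor $C/z$. The exponential in (11) has $L^2(d\theta\,d\theta')$ norm at most $C\sqrt z\,e^{-cs^2}$. Hence
$$\|F_s\|_{\zeta=z}\le Cp^{-1}z^{-1/2}e^{-cs^2}.$$
Lemma D1 and (10) yield
$$|\tilde R'(\rho)|\le Cd\,p^{-1/2}z^{-3/2}.\tag{13}$$

**Step 5: integration.** Since $\rho=1-z^2/p^2$, estimates (12) and (13) give
$$\sup_{[0,1]}|\tilde R|\le\int_0^1|\tilde R'(\rho)|\,d\rho\le Cd\,p^{-5/2}\Big(\int_0^1z^{-1/2}dz+\int_1^\infty z^{-3}dz\Big)\le Cd\,p^{-5/2}.\qquad\square$$

### D.2 Proof of Theorem 5

Choose the phases $\theta_{i,m}$, $m\ge0$, independently and uniformly in $[0,1]$, and put $\theta_{i,-m}=\theta_{i,m}$.

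Fix $i\ne j$ and $\rho\in[0,1]$, and condition on $e_j$. The function $f(x)=\mathbb E(e_j(y)\mid x)$ satisfies $\|f\|\le\|e_j\|\le C/p$. Grouping blocks $m$ and $-m$ writes $R_{ij}(\rho)=\langle e_i,f\rangle$ as a sum of independent centered terms.

By Lemma 2(a), term $m$ has absolute value at most $Cp^{-3/2}\|f\mathbf 1_{I_m\cup I_{-m}}\|$. The squares of these bounds sum to at most $Cp^{-5}$. Hoeffding's inequality gives, for $s>0$,
$$\Pr\big(|R_{ij}(\rho)|>s\,p^{-5/2}\big)\le2e^{-cs^2}.$$

Take $s=C\sqrt{\log(MN)}$ with $C$ large. A union bound shows that, with positive probability, $|R_{ij}(\rho)|\le s\,p^{-5/2}$ for all $i\ne j$ and all $\rho\in p^{-5}\mathbb Z\cap[0,1]$. Fix phases with this property. Lemma 2(b) extends the bound to all of $[0,1]$ at an additional cost of $Cp^{-5/2}$. Parts (a) and (c) of Lemma 2 finish the proof. $\square$
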